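# Doubly exponential lower bounds for enclosures of optimal point mappings of parametric polynomial optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the size of outer approximations of optimal point mappings that meet prescribed feasibility and optimality tolerances, such as those computed by the method P-ICGO of Schwarze and Stein. Consider polynomial problems of degree $d\ge2$ with $n\ge3$ variables and $r\ge2$ parameters that satisfy their regularity assumption. For tolerances $\varepsilon\to0$, the worst-case number of boxes grows with an exponent between $\frac14d^{(n-2)(r-1)}$ and $d^{O(nr)}$. The lower bound holds for every algorithm, at fixed tolerances, and for arbitrary convex sets in place of boxes. For even $n\ge4$ and $r\ge4$ we also exhibit a sharp degree threshold. One graph is described exactly by $O(n+r)$ polynomials of degree at most $d^{n/2}$, while any approximation within the tolerance $0.1$ by polynomials of smaller degree needs doubly exponentially many of them. For problems that are convex in the decision variable, the exponent drops to $d^{O(n+r)}$.

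## 1 Introduction

We study the family of problems

$$P(t):\qquad \min_x\ f(x,t)\qquad\text{s.t.}\qquad x\in X,\quad \omega(x,t)\le0,$$

where $X\subset\mathbb R^n$ is a box and $t$ ranges over a box $T\subset\mathbb R^r$. Let $\mathcal S$ be the set of pairs $(x,t)$ such that $x$ is optimal for $P(t)$. Sets of this kind enter the description of bilevel problems and generalized Nash games. The branch-and-bound method P-ICGO of Schwarze and Stein [14] covers $\mathcal S$ by boxes whose points are $\delta$-feasible and $\varepsilon$-optimal. Their experiments indicate an effort that is exponential in the dimension, and they suggest tighter bounding procedures, linked data structures and parallel computation as remedies.

We show that the worst case is doubly exponential and that none of these remedies can change this, because the output itself must be that large. Let the data be polynomials of degree $d\ge2$ satisfying the regularity assumption of [14], and let $n\ge3$, $r\ge2$. The worst-case number of boxes then grows like $\varepsilon^{-\kappa}$ for $\delta=\varepsilon\to0$, where

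$$\tfrac14\,d^{(n-2)(r-1)}\ \le\ \kappa\ \le\ d^{\,O(nr)}.$$

The lower bound is already severe in small dimensions. With four variables, four parameters and eleven quadratic constraints, the tolerances $\varepsilon=\delta=0.1$ used in [14] can require more than $10^{28}$ boxes. Such bounds persist for arbitrary convex pieces and, in large dimensions, for descriptions by polynomials of exponentially large degree. The hard problems are feasible for every parameter and satisfy the Mangasarian–Fromovitz constraint qualification (MFCQ) at some optimal point for every parameter.

Section 2 fixes the notation and reviews related bounds. Section 3 contains the construction and the lower bounds. In Section 4 we obtain the upper bound by applying the tests of P-ICGO on a uniform grid. Section 5 shows that the product $nr$ is replaced by the sum $n+r$ for convex problems, and that neither $r\ge2$ nor the weak form of the constraint qualification can be dispensed with.

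## 2 Preliminaries

In Section 2.1 we define enclosures and the measures of their size. Section 2.2 places our results among earlier work.

### 2.1 Enclosures and their size

Throughout, $X$ and $T$ are compact boxes and $\omega=\max\{g_1,\dots,g_m\}$. The functions $f,g_1,\dots,g_m$ are real polynomials in $(x,t)$ of total degree at most $d$, with $d\ge2$ and arbitrary finite $m$. Following [14], we write

$$\Omega(t)=\{x\in X\mid\omega(x,t)\le0\},\qquad \Omega_<(t)=\{x\in X\mid\omega(x,t)<0\}.$$

The infima of $f(\cdot,t)$ over these sets are $v(t)$ and $v_<(t)$, with $\inf\emptyset=+\infty$. The optimal point set is $S(t)$, so that $\mathcal S=\operatorname{gph}S$, and $G=\operatorname{gph}\Omega$ is assumed to be nonempty. For $\varepsilon,\delta\ge0$ let

$$\mathcal R_{\varepsilon,\delta}=\{(s,t)\in X\times T\mid \omega(s,t)\le\delta,\ f(s,t)\le v_<(t)+\varepsilon\}.$$

In terms of the improvement function

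$$\psi_\varepsilon(x,s,t)=\max\{\omega(x,t),\ f(x,t)-f(s,t)+\varepsilon\},\qquad\psi=\psi_0,$$

the inequality $f(s,t)\le v_<(t)+\varepsilon$ is equivalent to $\min_{x\in X}\psi_\varepsilon(x,s,t)\ge0$, see [14, Lemma 2.1]. In particular, $\mathcal R_{\varepsilon,\delta}$ is closed. The regularity assumption of [13, 14] is the following.

**Assumption 2.1.** *For each $t$ with $\Omega(t)\ne\emptyset$ we have $v_<(t)=v(t)$ or $S(t)=\Omega(t)$.*

**Definition 2.2.** *An $(\varepsilon,\delta)$-enclosure is a set $E$ with $\mathcal S\subseteq E\subseteq\mathcal R_{\varepsilon,\delta}$. Let $N(\varepsilon,\delta)$ be the least number of closed, possibly degenerate, boxes whose union is an $(\varepsilon,\delta)$-enclosure. The enclosure exponent of the problem is*

$$\kappa(P)=\limsup_{\varepsilon\searrow0}\frac{\log N(\varepsilon,\varepsilon)}{\log(1/\varepsilon)}.$$

*Its supremum over all problems with given $n,r,d$ that satisfy Assumption 2.1 is denoted by $\kappa(n,r,d)$.*

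The output of P-ICGO is an enclosure by [14, (9)]. Since $v\le v_<$, our lower bounds also apply if optimality is measured against $v$.

A *mixed-integer convex formulation* of $E$ with $q$ integer variables is a convex set $M\subseteq\mathbb R^{n+r}\times\mathbb R^p\times\mathbb R^q$, with arbitrary $p$, such that $E$ is the projection of $M\cap(\mathbb R^{n+r}\times\mathbb R^p\times\mathbb Z^q)$ to $\mathbb R^{n+r}$. We use the midpoint lemma of Lubin, Vielma and Zadik [10] in the following form.

**Lemma 2.3.** *Let $\mathcal S$ contain $N$ points such that the midpoint of any two of them lies outside $\mathcal R_{\varepsilon,\delta}$. Then no $(\varepsilon,\delta)$-enclosure is a union of fewer than $N$ convex sets, and none has a mixed-integer convex formulation with fewer than $\log_2N$ integer variables.*

*Proof.* A convex subset of an enclosure contains at most one of the points. If $2^q<N$, two of the points have lifts in $M$ whose integer parts agree modulo 2. The midpoint of these lifts lies in $M$ and has an integral last block, so the midpoint of the two points belongs to the enclosure. This is a contradiction. $\square$

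### 2.2 Related bounds

No bounds on the size of enclosures are given in [13, 14]. The classical analysis of the cluster effect [6] leads to exponents that are at most linear in the dimension. In approximate multiparametric programming, the size of a partition is related in [11] to a problem-dependent overlap, which plays a role similar to the margin in Section 4.2. An example in [12] shows that approximation sets for linear-parametric problems can grow exponentially with the number of parameters.

Chains of $d$-th powers are the standard source of Łojasiewicz exponents of order $d^n$ [1, 8]. In [4], such a chain shows that approximate feasibility in the lower level can lead to arbitrarily wrong bilevel solutions. Products of two dimensions occur in the estimates for error bound exponents in [9]. These results do not give lower bounds on the size of enclosures. For instance, a box-constrained problem has $\kappa(P)\le n+r$ however flat its objective is, see Proposition 5.3.

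Our construction uses a chain of powers $r-1$ times. The idea of reusing variables by means of a quantifier goes back to Davenport and Heintz [5], whose doubly exponential bound needs a growing number of quantifier alternations. Here only the single quantifier block in the definition of optimality is available, and Assumption 2.1 has to hold at every parameter.

For the upper bounds we need the following case of effective quantifier elimination.

**Theorem 2.4** (see [2, Theorem 14.16])**.** *There is an absolute constant $C_0$ with the following property. A set defined by one block of $k$ quantifiers, followed by a Boolean combination of sign conditions on real polynomials of degree at most $e\ge2$, has a quantifier-free description by polynomials of degree at most $e^{C_0k}$. This bound does not depend on the number of polynomials or of free variables.*

## 3 The lower bounds

We define a family of problems in Section 3.1 and solve them in Section 3.2. The lower bounds for convex pieces and for polynomial descriptions follow in Sections 3.3 and 3.4.

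### 3.1 Definition of the problems

Fix integers $d\ge2$, $r\ge2$, $\alpha\ge1$ and $\beta\ge0$, and put

$$n=\alpha+\beta+2,\qquad D=(d-1)d^{\alpha},\qquad K=d^{\beta+1},\qquad L=1+D+\dots+D^{r-1}.$$

**Example 3.1.** Let $x=(z,a_1,\dots,a_\alpha,b_1,\dots,b_\beta,y)$ and

$$X=[1,2r]\times[0,1]^\alpha\times[0,2]^\beta\times[0,2],\qquad T=[0,1]^{r-1}\times[-1,1].$$

We abbreviate $b_0=t_1$ and $\gamma_j(z)=2(z-2j+1)(z-2j)$. The objective is $f(x,t)=y$, and $\omega$ is the maximum of the left-hand sides of

$$\begin{aligned}
(z-2j)(2j+1-z)&\le0, && j=1,\dots,r-1, &&\text{(1a)}\\
a_1-t_{j-1}^{\,d}-\gamma_j(z)&\le0, && j=2,\dots,r, &&\text{(1b)}\\
a_i-a_{i-1}^{\,d}&\le0, && i=2,\dots,\alpha, &&\text{(1c)}\\
b_{i-1}^{\,d}-b_i&\le0, && i=1,\dots,\beta, &&\text{(1d)}\\
t_1-y-\gamma_1(z)&\le0, && &&\text{(1e)}\\
t_j-y\,a_\alpha^{\,d-1}-\gamma_j(z)&\le0, && j=2,\dots,r-1, &&\text{(1f)}\\
b_\beta^{\,d}-t_r-y\,a_\alpha^{\,d-1}-\gamma_r(z)&\le0. && &&\text{(1g)}
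\end{aligned}$$

These are $n+3r-5$ constraints of degree at most $d$, with integer coefficients of absolute value $O(r^2)$.

The variable $z$ acts as a switch. By (1a) it lies in one of the intervals $I_j=[2j-1,2j]$, $j=1,\dots,r$, and we have

$$\gamma_j\le0\ \text{ on }I_j,\qquad\gamma_j(2j)=0,\qquad\gamma_i\ge4\ \text{ on }I_j\text{ for }i\ne j.\tag{2}$$

Thus, if $z\in I_j$ and $b_\beta\le1$, every constraint containing some $\gamma_i$ with $i\neq j$ holds strictly.

### 3.2 The optimal point mapping

Define

$$p_j(t)=t_j\ \ (j<r),\qquad p_r(t)=t_1^K-t_r,\qquad q_1(t)=1,\qquad q_j(t)=t_{j-1}^D\ \ (j\ge2).$$

If $p_1,\dots,p_{j-1}$ are positive at $t$, then so is $q_j$.

**Lemma 3.2.** *In Example 3.1, for every $t\in T$,*

$$v(t)=\begin{cases}\min_{j}\ p_j(t)/q_j(t)&\text{if }p_j(t)>0\text{ for all }j,\\ 0&\text{otherwise.}\end{cases}\tag{3}$$

*Moreover, $P(t)$ has an optimal point at which MFCQ holds, with the bounds of $X$ counted as constraints. In particular, $v_<(t)=v(t)$, and Assumption 2.1 is satisfied.*

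*Proof.* Let $\bar y\in[0,1]$ denote the right-hand side of (3).

*Part 1: Every feasible point has $y\ge\bar y$.*

Let $x$ be feasible with $z\in I_j$, so that $\gamma_j(z)\le0$. By (1d) we have $b_\beta^d\ge t_1^K$. For $j\ge2$, the constraints (1b) and (1c) give $a_\alpha\le t_{j-1}^{d^\alpha}$ and hence $a_\alpha^{d-1}\le q_j(t)$. The constraint among (1e)–(1g) that contains $\gamma_j$ now yields $p_j(t)\le y\,q_j(t)$. Together with $y\ge0$, this implies $y\ge\bar y$.

*Part 2: The value $\bar y$ is attained.*

If all $p_i(t)$ are positive, let $j$ attain the minimum in (3). Otherwise, let $j$ be the first index with $p_j(t)\le0$. In both cases $t_1,\dots,t_{j-1}$ and $q_j(t)$ are positive, and $p_j(t)\le\bar y\,q_j(t)$. With $t_0=1$, define $\bar x$ by

$$z=2j,\qquad a_i=t_{j-1}^{\,d^i},\qquad b_i=t_1^{\,d^i},\qquad y=\bar y.$$

By (2), the point $\bar x$ is feasible, and the constraints containing $\gamma_i$ with $i\ne j$ are inactive. By Part 1 it is optimal.

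*Part 3: MFCQ holds at $\bar x$.*

Order the variables as in the definition of $x$. For each active constraint, consider the partial derivative with respect to the last variable that occurs in it. This derivative is positive if the variable is $z$ or some $a_i$, and negative if it is some $b_i$ or $y$. Indeed, it equals $1$ in (1a)–(1c), it equals $-1$ in (1d), and it equals $-q_j(t)$ in (1e)–(1g). The only bounds that can be active are $z\le2r$, $a_i\le1$, $b_i\ge0$ and $y\ge0$, and they have the stated signs as well.

Choose the components of a direction $\xi$ in this order, negative for $z$ and the $a_i$ and positive for the $b_i$ and $y$. If each is large enough in absolute value compared with the preceding ones, all active constraints have negative derivative along $\xi$. This is MFCQ. Hence $\bar x+\sigma\xi\in\Omega_<(t)$ for all small $\sigma>0$, which gives $v_<(t)=v(t)$. $\square$

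The quotient $p_j/q_j$ in (3) is singular where $t_{j-1}$ vanishes, but there the preceding terms already force the minimum to zero. This keeps the problem regular while the powers $D$ accumulate.

From (3) we also obtain the exact description

$$\mathcal S=\{(x,t)\in G\mid y=0\ \text{ or }\ y\,q_j(t)\le p_j(t)\text{ for all }j\}.\tag{4}$$

Indeed, if $y>0$, the inequalities in (4) imply successively that $p_1(t),\dots,p_r(t)$ are positive. Thus they are equivalent to $y\le v(t)$.

Both lower bounds come from a single two-dimensional section. For $0<\varepsilon\le\frac12$ put

$$\tau_1=2\varepsilon,\qquad\tau_j=2\varepsilon\,\tau_{j-1}^D\ \ (2\le j\le r),\qquad\tau=\tau_r=(2\varepsilon)^L,\qquad J=(\varepsilon,2\varepsilon],$$

and let $\Phi(u,w)=(x,t)$ be the affine map with

$$x=(2,1,\dots,1,u),\qquad t=(u,\tau_2,\dots,\tau_{r-1},w).$$

**Lemma 3.3.** *For all $u\in J$ and $\delta\ge0$ we have*

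a) $\Phi(u,u^K-\tau)\in\mathcal S$,

b) $\Phi(u,w)\notin\mathcal R_{\varepsilon,\delta}$ *for all* $w\ge u^K$.

*Proof.* For $w\in[-1,1]$, the point $\Phi(u,w)$ lies in $G$ by (2), because $z=2\in I_1$ and $y=t_1$. At $w=u^K-\tau$ we have $yq_1=p_1$ and

$$y\,q_j\le2\varepsilon\,\tau_{j-1}^D=\tau_j=p_j,\qquad j=2,\dots,r.$$

So (4) gives a). For $u^K\le w\le1$ we have $p_r\le0$, hence $v_<(t)=0$ by Lemma 3.2, while $f=u>\varepsilon$. For $w>1$ the point is outside $X\times T$. This shows b). $\square$

### 3.3 Convex pieces and integer variables

**Theorem 3.4.** *In Example 3.1 let $0<\varepsilon\le\frac12$, $\delta\ge0$, and*

$$N_0=\tfrac12\,\varepsilon^{K/2}\,(2\varepsilon)^{-L/2}.$$

*No $(\varepsilon,\delta)$-enclosure is a union of fewer than $N_0$ convex sets, and none has a mixed-integer convex formulation with fewer than $\log_2N_0$ integer variables.*

*Proof.* Put $h=2(\tau\varepsilon^{2-K})^{1/2}$. The interval $J$ contains $\lceil\varepsilon/h\rceil\ge N_0$ points with pairwise distances at least $h$. By Lemma 3.3 a), each such point $u$ gives a point $\Phi(u,u^K-\tau)$ of $\mathcal S$.

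Let $u,u'$ be two of them, and let $\bar u=(u+u')/2$. The second derivative of $u^K$ is at least $2\varepsilon^{K-2}$ on $J$, so

$$\frac{u^K+(u')^K}2-\tau\ \ge\ \bar u^K+\frac{\varepsilon^{K-2}h^2}4-\tau\ =\ \bar u^K.$$

As $\Phi$ is affine, Lemma 3.3 b) shows that the midpoint of the two corresponding points of $\mathcal S$ is not in $\mathcal R_{\varepsilon,\delta}$. Lemma 2.3 completes the proof. $\square$

For $d=2$, $\beta=0$ and $\varepsilon=0.1$ we get $N_0=5^{L/2}/20$. This gives the following bounds, for every $\delta$.

| $n$ | $r$ | constraints | $L$ | convex pieces | integer variables |
|---|---|---|---|---|---|
| 4 | 3 | 8 | 21 | $>10^{6}$ | $\ge21$ |
| 4 | 4 | 11 | 85 | $>10^{28}$ | $\ge95$ |
| 5 | 5 | 15 | 4681 | $>10^{1634}$ | $\ge5431$ |

With bisection, an iteration of P-ICGO increases the number of stored boxes by at most two. Starting from $X\times T$, the method therefore cannot terminate in fewer than $(N_0-1)/2$ iterations, even with exact bounding procedures.

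The last column should be compared with the mixed-integer relaxations of quadratic constraints in [3], which need only logarithmically many binary variables per square for a given accuracy. The optimality guarantee in Definition 2.2 can force exponentially many.

### 3.4 Polynomial inequalities

One may hope to do better with curved cells, or with sublevel sets of polynomial approximations of $v$. We say that polynomials in $(x,t)$ *describe* a set if it is given by a quantifier-free Boolean combination of sign conditions on them.

**Theorem 3.5.** *In Example 3.1 let $0<\varepsilon\le\frac12$, $\delta\ge0$ and $1\le k<K$. If $M$ real polynomials of degree at most $k$ describe an $(\varepsilon,\delta)$-enclosure, then*

$$M\ \ge\ \frac{\varepsilon}{18kK}\,(2\varepsilon)^{-L/(kK)}.$$

*Proof.* Let $E$ be the enclosure. We write $\|\cdot\|_1$ for the sum of the absolute values of the coefficients of a polynomial.

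*Part 1: At each $u\in J$, one of $M$ univariate polynomials is small.*

Compose the $M$ polynomials with $\Phi$, omit those that become identically zero, and scale the remaining polynomials $P_i(u,w)$ to $\|P_i\|_1=1$. Their signs determine whether $\Phi(u,w)\in E$. Put $Q_i(u)=P_i(u,u^K)$. Since $k<K$, this Kronecker substitution maps distinct monomials of $P_i$ to distinct powers of $u$. Hence

$$\|Q_i\|_1=1,\qquad\deg Q_i\le kK.$$

Let $u\in J$. By Lemma 3.3, exactly one end point of the segment $\{u\}\times[u^K-\tau,u^K]$ is mapped into $E$. So some $P_i$ vanishes on this segment. The segment lies in $[-1,1]^2$, where $|\partial_wP_i|\le k$. Therefore

$$|Q_i(u)|\le k\tau\quad\text{for some }i.\tag{5}$$

*Part 2: At some $u\in J$, none of them is very small.*

We use an elementary estimate of Cartan type. Put $\rho=\varepsilon/(3MkK)\le1$. The $Q_i$ have at most $MkK$ complex zeros in total. The real numbers at distance less than $\rho$ from one of these zeros form a set of measure at most $2\varepsilon/3$. Hence some $u\in J$ has distance at least $\rho$ from all of them. As $|u|\le1$, each zero $\zeta$ satisfies

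$$1+|\zeta|\le2+|u-\zeta|\le3|u-\zeta|/\rho.$$

Let $c_i$ be the leading coefficient of $Q_i$. Taking the product over the zeros of $Q_i$, with multiplicities, we obtain

$$1=\|Q_i\|_1\le|c_i|\prod_\zeta(1+|\zeta|)\le(3/\rho)^{kK}\,|Q_i(u)|\quad\text{for all }i.$$

Together with (5) and $k^{1/(kK)}\le2$, this gives $\varepsilon/(9MkK)=\rho/3\le2\tau^{1/(kK)}$, which is the assertion. $\square$

**Corollary 3.6.** *Let $d\ge2$, $r\ge4$, and let $n\ge4$ be even. There is a problem of degree $d$ satisfying Assumption 2.1 with the following properties.*

a) *The graph $\mathcal S$ is described exactly by at most $3n+6r$ polynomials of degree at most $d^{n/2}$.*

b) *For $0<\varepsilon\le\frac12$ and $\delta\ge0$, every description of an $(\varepsilon,\delta)$-enclosure by polynomials of degree less than $d^{n/2}$ uses at least*

$$\frac{\varepsilon}{18\,d^{\,n}}\,(2\varepsilon)^{-\frac14d^{(n/2-1)(r-3)}}$$

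*polynomials.*

*Proof.* Take $\alpha=\beta=n/2-1$ in Example 3.1. Then $K=d^{n/2}$ and $K/2\le D<K$. The description (4) uses $n+3r-5$ constraints, $2(n+r)$ bounds, and $r$ further polynomials of degree at most $\max\{D+1,K\}=K$. This proves a). For b), apply Theorem 3.5 with $k=K-1$ and note that

$$L/(kK)\ge D^{r-1}/K^2\ge D^{r-3}/4\ge d^{(n/2-1)(r-3)}/4.\qquad\square$$

The threshold cannot be raised beyond $d^{O(n)}$. Optimality is expressed by one block of $n$ universal quantifiers, so by Theorem 2.4 every graph $\mathcal S$ has an exact description of degree at most $d^{C_0n}$.

## 4 The upper bound

Section 4.1 states a grid method built from the tests of [14]. In Section 4.2 we quantify Assumption 2.1, and in Section 4.3 we derive the complexity of the method.

### 4.1 Definition of the algorithm

For $g\in\{f,\omega\}$ and boxes $B\subseteq X\times T$, let $\ell_g(B)\le\min_Bg$ and $u_g(B)\ge\max_Bg$ be bounds with

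$$u_g(B)-\ell_g(B)\le\Lambda\operatorname{diag}(B)\tag{6}$$

for some constant $\Lambda>0$. Natural interval extensions have this property, as do bounds based on a Lipschitz constant. For boxes $B'=(B'_x,B'_t)$ and $B_x\subseteq X$ and a point $\widehat y\in X$, the tests of [14] use

$$\begin{aligned}
u_\psi(\{\widehat y\},B')&=\max\{u_\omega(\{\widehat y\},B'_t),\ u_f(\{\widehat y\},B'_t)-\ell_f(B')\},\\
\ell_{\psi_\varepsilon}(B_x,B')&=\max\{\ell_\omega(B_x,B'_t),\ \ell_f(B_x,B'_t)-u_f(B')+\varepsilon\}.
\end{aligned}$$

**Algorithm 1** (uniform refinement)

**Input:** $P(t)$ and tolerances $\varepsilon,\delta>0$. For $i=0,1,2,\dots$ do the following.

1. Divide each edge of $X$ and $T$ into $2^i$ equal parts. This gives lists $\mathcal X$ and $\mathcal T$ of boxes. Put $\mathcal O=\mathcal X\times\mathcal T$.
2. Remove from $\mathcal O$ each $B'$ with $\ell_\omega(B')>0$, or with $u_\psi(\{\widehat y\},B')<0$ for the midpoint $\widehat y$ of some box in $\mathcal X$.
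3. If each remaining $B'$ satisfies $u_\omega(B')\le\delta$ and $\ell_{\psi_\varepsilon}(B_x,B')\ge0$ for all $B_x\in\mathcal X$, return $\mathcal O$.

Every point of a removed box is infeasible or is strictly improved by a feasible point, so no point of $\mathcal S$ is lost. The test in Step 3 implies $B'\subseteq\mathcal R_{\varepsilon,\delta}$. Hence the output is an enclosure.

In contrast to P-ICGO, Algorithm 1 takes its comparison points from all of $X$. Our upper bound is a statement about this variant only.

### 4.2 The regularity margin

Let $A$ be the set of pairs $(\varepsilon,\eta)\in\mathbb R^2$ for which there are $t\in T$ and $s,x\in X$ with

$$\omega(s,t)\le\eta,\qquad\omega(x,t)\le\eta,\qquad f(x,t)\le f(s,t)-\varepsilon,\qquad\min_{y\in X}\psi(y,s,t)\ge-\eta.\tag{7}$$

We call a problem *convex* if $f(\cdot,t)$ and all $g_i(\cdot,t)$ are convex on $X$ for each $t\in T$. The next lemma is proved by the usual route from quantifier elimination to effective Łojasiewicz inequalities, see [1].

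**Lemma 4.1.** *There is an absolute constant $C_1$ with the following property. Under Assumption 2.1 there are $c>0$ and $1\le\Delta\le d^{C_1nr}$ such that*

$$(\varepsilon,\eta)\in A,\quad0<\varepsilon\le1\qquad\Longrightarrow\qquad\eta\ge c\,\varepsilon^\Delta.$$

*For convex problems one may take $\Delta\le d^{C_1(n+r)}$.*

*Proof.* *Part 1: The set $A$ is described by polynomials of degree at most $d^{C_1nr}$.*

We have $(\varepsilon,\eta)\in A$ if and only if there is $(t,\varphi)\in T\times\mathbb R$ with

$$\begin{aligned}
&\exists s\in X:\ \ \omega(s,t)\le\eta,\ \ f(s,t)=\varphi,&&\text{(8a)}\\
&\exists x\in X:\ \ \omega(x,t)\le\eta,\ \ f(x,t)\le\varphi-\varepsilon,&&\text{(8b)}\\
&\forall y\in X:\ \ \max\{\omega(y,t),\,f(y,t)-\varphi\}\ge-\eta.&&\text{(8c)}
\end{aligned}$$

Applying Theorem 2.4 to each line separately gives polynomials of degree at most $d^{C_0n}$. Eliminating the $r+1$ variables $(t,\varphi)$ then gives degree at most $d^{C_0^2n(r+1)}$.

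*Part 2: For convex problems, degree $d^{C_1(n+r)}$ suffices.*

Fix $(t,\varphi,\eta)$ and consider the convex functions $g_i(\cdot,t)$ and $f(\cdot,t)-\varphi$. Condition (8c) says that their sublevel sets $\{y\in X\mid h(y)<-\eta\}$ have no common point. By Helly's theorem, this holds if and only if it holds for some $h_0,\dots,h_n$ among these functions, with repetitions allowed. By the minimax theorem, the latter means that some convex combination $H=\sum_i\lambda_ih_i$ satisfies $\min_XH\ge-\eta$.

Since $H$ is convex, this is equivalent to the existence of $y\in X$ with $H(y)\ge-\eta$ such that, for each coordinate $\nu$,

- $\partial_\nu H(y)\ge0$ or $y_\nu$ is at its upper bound, and
- $\partial_\nu H(y)\le0$ or $y_\nu$ is at its lower bound.

The choice of $h_0,\dots,h_n$ is a finite disjunction and needs no variables. Thus $A$ is defined by a single existential block in $(t,\varphi,s,x,y,\lambda)$, with $4n+r+2$ variables and degree at most $d+1$. Theorem 2.4 gives the claim.

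*Part 3: The estimate.*

Let $\Delta$ be the degree bound from Part 1 or Part 2. The set $A$ is closed by compactness, and membership is preserved when $\eta$ increases or $\varepsilon$ decreases.

For $\varepsilon>0$ we have $(\varepsilon,0)\notin A$. Otherwise (7) would give $s\in\Omega(t)$ with $v(t)+\varepsilon\le f(s,t)\le v_<(t)$, which violates both alternatives of Assumption 2.1.

Now let $(\varepsilon,\eta)\in A$ with $0<\varepsilon\le1$. We may assume $\eta\le1$. There is a smallest $\mu$ with $(\varepsilon,\mu)\in A$, and $0<\mu\le\eta$. As $(\varepsilon,\mu)$ is a boundary point of $A$, one of the finitely many nonzero polynomials describing $A$ vanishes there. Write this polynomial as

$$\eta^j\big(F_0(\varepsilon)+\eta F_1(\varepsilon,\eta)\big),\qquad F_0\not\equiv0,\quad\deg F_0\le\Delta.$$

There are positive constants $c',C',\varepsilon_0$, common to all these polynomials, with $|F_0(\varepsilon)|\ge c'\varepsilon^\Delta$ on $(0,\varepsilon_0]$ and $|F_1|\le C'$ on $[0,1]^2$. Hence $\eta\ge\mu\ge(c'/C')\varepsilon^\Delta$ for $\varepsilon\le\varepsilon_0$. By monotonicity in $\varepsilon$, the estimate extends to $(0,1]$ with a smaller constant. $\square$

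### 4.3 Complexity

**Theorem 4.2.** *Let Assumption 2.1 and (6) hold, and let $\Delta$ be as in Lemma 4.1. For $\varepsilon,\delta\in(0,1]$, Algorithm 1 terminates after generating*

$$O\big(\min\{\delta,\varepsilon^\Delta\}^{-(n+r)}\big)$$

*boxes, and it needs the same order of evaluations of $\ell_f,u_f,\ell_\omega,u_\omega$. The implied constant depends on the problem and on $\Lambda$.*

*Proof.* In iteration $i$ put $\sigma=2^{-i}\Lambda\operatorname{diag}(X\times T)$. By (6), on every box of the grid and on each of its sub-boxes, the values and bounds of $f$ differ by at most $\sigma$. The same holds for $\omega$. Assume that

$$\sigma<\min\{\delta,\ \varepsilon/4,\ c\,(\varepsilon/2)^\Delta/3\},\tag{9}$$

and that some box $B'$ survives Step 2 and fails the test in Step 3.

From $\ell_\omega(B')\le0$ we get $u_\omega(B')\le\sigma\le\delta$. So there is a box $B_x\in\mathcal X$ with $\ell_{\psi_\varepsilon}(B_x,B')<0$. Choose $(s,t)\in B'$ and $x\in B_x$. Then

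$$\omega(s,t)\le\sigma,\qquad\omega(x,t)\le\sigma,\qquad f(x,t)\le f(s,t)-\varepsilon+2\sigma\le f(s,t)-\varepsilon/2.$$

For any $y\in X$, let $\widehat y$ be the midpoint of a box in $\mathcal X$ containing $y$. As $B'$ was not removed,

$$0\le u_\psi(\{\widehat y\},B')\le\max\{\omega(y,t)+2\sigma,\ f(y,t)-f(s,t)+3\sigma\}\le\psi(y,s,t)+3\sigma.$$

Thus $(\varepsilon/2,3\sigma)\in A$, which contradicts Lemma 4.1 and (9).

The algorithm therefore stops at the latest in the first iteration that satisfies (9). Iteration $i$ generates $2^{i(n+r)}$ boxes. It needs bounds only on these boxes and on equally many sets $\{\widehat y\}\times B'_t$. Summing over $i$ gives the assertion. $\square$

**Theorem 4.3.** *There is an absolute constant $C$ such that, for all $n\ge3$, $r\ge2$ and $d\ge2$,*

$$\tfrac14\,d^{(n-2)(r-1)}\ \le\ \kappa(n,r,d)\ \le\ d^{\,Cnr}.$$

*Proof.* Theorem 4.2 gives $\kappa(P)\le(n+r)\Delta\le d^{Cnr}$. For the lower bound, take $\alpha=n-2$ and $\beta=0$ in Example 3.1. Then $K=d$ and $D\ge\max\{d^{n-2},2(d-1)\}$, so Theorem 3.4 yields

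$$\kappa(P)\ge\frac{L-d}2\ge\frac{D^{r-1}-(d-1)}2\ge\frac{D^{r-1}}4\ge\frac{d^{(n-2)(r-1)}}4.\qquad\square$$

A union of $N$ boxes $B^i$ has a formulation with $\lceil\log_2N\rceil$ binary variables, namely the convex hull of the sets $B^i\times\{e^i\}$ with distinct binary vectors $e^i$. Hence the same two bounds hold for the worst-case coefficient of $\log_2(1/\varepsilon)$ in the number of integer variables.

## 5 Special problem classes

Section 5.1 treats convex problems. In Section 5.2 we identify two situations in which the exponent is linear in the dimension.

### 5.1 Convex problems

**Example 5.1.** For $n,r,d\ge2$ let $x=(y,a_1,\dots,a_{n-1})\in X=[0,1]^n$, $T=[0,1]^r$ and $f(x,t)=-y$. The constraints are

$$\begin{gathered}
y\le t_1,\qquad y\,t_{j-1}^{\,d-1}\le t_j\quad(2\le j\le r-1),\qquad y\,t_{r-1}^{\,d-1}\le a_1,\\
a_{i-1}^{\,d}\le a_i\quad(2\le i\le n-1),\qquad a_{n-1}^{\,d}\le t_r-t_1^2.
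\end{gathered}$$

**Theorem 5.2.** *For $n,r,d\ge2$, the supremum $\kappa_{\rm cvx}(n,r,d)$ of $\kappa(P)$ over the convex problems satisfying Assumption 2.1 obeys*

$$\tfrac12(d-1)^{r-1}d^{\,n-1}-1\ \le\ \kappa_{\rm cvx}(n,r,d)\ \le\ d^{\,C(n+r)}$$

*with an absolute constant $C$. The lower bound remains valid for convex sets in place of boxes.*

*Proof.* The upper bound follows from Theorem 4.2 and the convex case of Lemma 4.1. For the lower bound we use Example 5.1, which is convex and has degree $d$.

*Part 1: Assumption 2.1 holds.*

Feasibility requires $t_r\ge t_1^2$. If $t_1,\dots,t_{r-1}>0$ and $t_r>t_1^2$, then $y=0$ and small equal values $a_i>0$ give a strictly feasible point. Convexity then implies $v_<(t)=v(t)$.

In the remaining cases every feasible point has $y=0$, so that $S(t)=\Omega(t)$. Indeed, if $t_j=0$ for some $j<r$, the constraint with right-hand side $t_j$ forces $y=0$ for the first such $j$. Otherwise $t_r=t_1^2$ forces $a=0$, and then $y=0$ because $t_{r-1}>0$.

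*Part 2: Construction of the points for Lemma 2.3.*

For $0<\varepsilon\le\frac14$ put $\theta_j=(4\varepsilon)^{(d-1)^{j-1}}$ and $h=2\theta_r^{\,d^{n-1}/2}$. For $u\in(2\varepsilon,4\varepsilon]$, the point with $x=0$ and $t=(u,\theta_2,\dots,\theta_{r-1},u^2)$ lies in $\mathcal S$ by Part 1.

Consider the midpoint of two such points with $|u-u'|\ge h$. Its parameter satisfies $2\varepsilon<t_1\le\theta_1$ and

$$t_r-t_1^2=(u-u')^2/4\ge\theta_r^{\,d^{n-1}}.$$

The point with $y=2\varepsilon$ and $a_i=\theta_r^{\,d^{i-1}}$ is feasible for this parameter. Part 1 gives $v_<(t)=v(t)\le-2\varepsilon$. The midpoint has objective value $0$ and thus lies outside $\mathcal R_{\varepsilon,\delta}$ for every $\delta$. By Lemma 2.3, an enclosure needs at least

$$\lceil2\varepsilon/h\rceil\ \ge\ \varepsilon\,(4\varepsilon)^{-(d-1)^{r-1}d^{n-1}/2}$$

convex sets. $\square$

For $d\ge3$ we have $d-1\ge\sqrt d$, so both bounds grow like $d^{\Theta(n+r)}$. For $d=2$ we do not determine the dependence on $r$.

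### 5.2 One parameter or a Lipschitz optimal value function

**Proposition 5.3.** *We have $\kappa(P)\le n+r$ in each of the following cases.*

a) $r=1$.

b) *The function $v$ is finite and Lipschitz continuous on $T$.*

*Proof.* Let $c>0$ be a small constant. In both cases, the set of feasible parameters splits into $O(\varepsilon^{-r})$ products of intervals of diameter at most $c\varepsilon$, on each of which $v$ varies by at most $\varepsilon/2$. In case b) a uniform grid suffices. In case a), $v$ is bounded and semialgebraic on its domain. This domain is therefore a finite union of points and intervals on which $v$ is monotone, and we subdivide these in both argument and value.

Divide $X$ into $O(\varepsilon^{-n})$ boxes of diameter at most $c\varepsilon$, and keep the products that meet $\mathcal S$. For small $c$, the functions $f$ and $\omega$ vary by at most $\varepsilon/2$ on each product. Every retained point then satisfies $\omega\le\varepsilon$ and $f\le v+\varepsilon$. Since $\mathcal R_{\varepsilon,\varepsilon}$ is closed, the closures of the retained products form an enclosure. $\square$

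Case b) applies if every $P(t)$ is feasible and MFCQ holds at *all* of its optimal points [7]. By Lemma 3.2 and Theorem 3.4, requiring MFCQ only at *some* optimal point of each $P(t)$ allows the exponent to jump from $n+r$ to $\frac14d^{(n-2)(r-1)}$.

## 6 Conclusions

For polynomial data under Assumption 2.1, with at least three variables and two parameters, the worst-case size of an enclosure is doubly exponential in the product $nr$. The tests of P-ICGO on a uniform grid attain this order as the tolerances tend to zero. Convex pieces and mixed-integer convex formulations do not avoid the growth of the exponent, and polynomial descriptions may need exponentially large degree to do so.

A substantially better worst case thus requires a stronger assumption or a weaker guarantee. Proposition 5.3 gives two sufficient assumptions. A natural weaker guarantee allows a tolerance in the parameter as well, since the $O(\varepsilon^{-(n+r)})$ grid boxes of diameter $\varepsilon$ that meet $\mathcal S$ always lie within distance $\varepsilon$ of it. The best constant $C$ in Theorem 4.3 remains open.
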